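\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\rank}{\operatorname{rank}}

\title{Unavoidable Singularities of Parameterized Quantum Circuits:\\
No Amount of Overparameterization Gives Local Surjectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameterized quantum circuits are the basic trainable models of quantum machine learning. A standard route to convergence guarantees for them assumes local surjectivity, meaning that the Jacobian of the circuit is onto at every parameter value. Whether a product of exponentials can acquire this property through overparameterization has been an open problem. We prove that it cannot. For any number of gates and any generators, both the circuit unitary and its output state have singular points, and the same is true on every homogeneous space of a compact connected Lie group other than a torus. The result is sharp, since long circuits with generic generators never lose more than one dimension. We also show that for every circuit and almost every target state, the fidelity has a stationary point with value strictly between $0$ and $1$. The main step is a deformation lemma for quasi-periodic functions, which lets us treat gates with arbitrary spectra.
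\end{abstract}

\section{Introduction}

Parameterized quantum circuits are used for ground state estimation \cite{peruzzo}, combinatorial optimization \cite{farhi} and supervised learning \cite{mitarai}. Their losses are non-convex, and it is only partly understood when gradient methods minimize them. For classical networks, many convergence proofs rest on a Jacobian that has full rank in the region visited by the algorithm \cite{oymak}. The quantum literature often uses a global form of this condition, called \emph{local surjectivity}: at every parameter value, the derivatives of the circuit span the whole tangent space of the unitary group. This condition underlies the theory of trap-free control landscapes \cite{rabitz}. The points where it fails are called singular, and their role has been debated at length \cite{wu,fouquieres,russell}.

A number of works suggest that additional parameters make circuits easier to train. The experiments in \cite{kiani} indicate that gradient descent learns $d$-dimensional unitaries once there are about $d^2$ parameters. In \cite{larocca}, the onset of overparameterization is identified with the saturation of the maximal rank of the quantum Fisher information matrix. Convergence from a random initialization is proved in \cite{you} for circuits with frozen Haar-random layers and sufficiently many parameters, and the density of local minima is analyzed in \cite{anschuetz}. These results do not determine the smallest rank of the Jacobian over the parameter space.

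The closest work is that of Wiedmann, Burgarth, Dirr, Schulte-Herbr\"uggen, Malvetti and Arenz \cite{wiedmann}. They prove that for an analytic, locally surjective ansatz with bounded derivatives, gradient descent from almost every initial point either reaches a ground state or diverges. Their criterion is used further in \cite{legnini}. They construct locally surjective parameterizations, one of them from the Cayley transform, but these are not of the usual form $\prod_j\exp(\theta_jX_j)$. For that form, singular points were known to exist when there are at most $d^2-1$ parameters. Whether more parameters can remove them is stated as an open problem in \cite[Section 2.5 and Table 1]{wiedmann}, with numerical evidence that they cannot.

There is also a precedent in robotics. Gottlieb \cite{gottlieb} showed by a fibre bundle argument that an arm with revolute joints has singular configurations, however many joints it has. His argument carries over to circuits in which every gate is periodic in its angle, such as circuits of Pauli rotations, and we regard that special case as his. It relies on the compactness of the space of angles. For $d\ge3$, almost no generator gives a periodic gate, so the argument leaves open the possibility of avoiding singular points with incommensurate frequencies. Table~\ref{table} compares these results.

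\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Paper & Ansatz & Target space & Parameters & Singular points\\
\hline
\cite{gottlieb} & Periodic joints & $SO(3)$ & Any number & Always\\
\hline
\cite{wiedmann} & Product of exponentials & $SU(d)$ & At most $d^2-1$ & Always\\
\hline
\cite{wiedmann} & Single exponential & $SU(d)$ & Any number & Always\\
\hline
\cite{wiedmann} & Cayley, composite & $SU(d)$ & $d^2$, $2(d^2-1)$ & None\\
\hline
This paper & Product of exponentials & \shortstack{Any $G/K$\\ except a torus} & Any number & Always\\
\hline
\end{tabular}
\caption{Results on the existence of singular points. Here $G$ is a compact connected Lie group.}
\label{table}
\end{table}

In this paper, we settle the problem for arbitrary generators. Our proof replaces compactness by recurrence. We cut the parameter space into unit cubes and push sublevel sets downward, entering a new cube only at one of finitely many exceptional levels of an adjacent cube. Tools from tame geometry show that this process cannot travel to infinity. A circuit without singular points therefore behaves homologically like a fibre bundle, which is topologically impossible. To our knowledge, this is the first obstruction to local surjectivity that
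\begin{enumerate}[i.]
\item holds for any number of gates with any spectra,
\item applies to output states and to circuits restricted to a subgroup, with an exact list of exceptions,
\item produces a spurious stationary point of the loss for almost every target state.
\end{enumerate}

Section~\ref{setup} describes the model and the results that we quote. Section~\ref{descent} proves the deformation lemma. Section~\ref{jacobian} derives upper and lower bounds for the smallest rank of the Jacobian, and Section~\ref{loss} treats stationary points of the loss. The main theorem and some remaining questions are given in Section~\ref{main}.

\section{Problem Setup}
\label{setup}

Let $G$ be a compact connected Lie group with Lie algebra $\mathfrak g$, let $K$ be a closed subgroup with Lie algebra $\mathfrak k$, and put $N=G/K$ and $D=\dim N$. We consider training problems of the form
\begin{equation}
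\min_{\theta\in\R^p}\ \Lc(\theta)=\ell(F(\theta)),
\end{equation}
where $F:\R^p\to N$ is the output of a circuit and $\ell$ is a smooth function on $N$.

\subsection{Circuit model}

Given generators $X_1,\dots,X_p\in\mathfrak g$ and fixed gates $V_0,\dots,V_p\in G$, define
\begin{equation}
U(\theta)=V_p\,e^{\theta_pX_p}\cdots V_1\,e^{\theta_1X_1}\,V_0,
\qquad F(\theta)=U(\theta)K\in N.
\label{circuit}
\end{equation}
A point $\theta$ is \emph{singular} if $\rank dF_\theta<D$. The map $F$ is \emph{locally surjective} if it has no singular point, that is, if it is a submersion. The following cases are of particular interest, with $d\ge 2$.
\begin{enumerate}[i.]
\item $N=G=SU(d)$ and $V_j=I$. This is the product-of-exponentials ansatz of \cite{wiedmann}. If the generators are not traceless and the global phase is ignored, then $G=U(d)$ and $N=PU(d)$.
\item $G=U(d)$ and $N=\CP^{d-1}$. Here $F(\theta)$ is the state $\psi(\theta)=U(\theta)\psi_0$ up to phase, and $\rank dF_\theta$ is the rank of the quantum Fisher information matrix.
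\item $N=G$ for a closed connected subgroup $G\subset U(d)$. This covers circuits with a symmetry, and also weight matrices of recurrent networks written as products of rotations \cite{jing}.
\end{enumerate}

We call a map $F$ from $\R^p$ to a real-analytic manifold $N$ \emph{analytic quasi-periodic} if
\begin{equation}
F(\theta)=\Phi(A\theta),
\label{qp}
\end{equation}
where $A:\R^p\to\R^n$ is linear and $\Phi:\R^n\to N$ is real-analytic and $\Z^n$-periodic. Every circuit \eqref{circuit} has this form. Indeed, the closure of $\{e^{tX_j}:t\in\R\}$ is a torus in $G$. Hence $e^{tX_j}=\tau_j(t\alpha_j)$ for some $\alpha_j\in\R^{n_j}$ and some analytic homomorphism $\tau_j:\R^{n_j}/\Z^{n_j}\to G$, and we take
\[
A\theta=(\theta_1\alpha_1,\dots,\theta_p\alpha_p),\qquad
\Phi(x_1,\dots,x_p)=V_p\tau_p(x_p)\cdots V_1\tau_1(x_1)V_0K.
\]
The form \eqref{qp} is preserved when the angles are affine functions of other parameters, so it also covers parameter sharing.

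\subsection{Local Surjectivity Overview}

The chain rule gives $\nabla\Lc(\theta)=dF_\theta^{\,T}\nabla\ell(F(\theta))$. Under local surjectivity, every stationary point of $\Lc$ therefore comes from a stationary point of $\ell$. When $\ell$ is the energy of a Hamiltonian, these are its eigenstates. We call a stationary point of $\Lc$ \emph{spurious} if $\nabla\ell(F(\theta))\neq0$.

Suppose that the $D$-th singular value of $dF_\theta$ is bounded below by a positive constant. Then paths in $N$ lift to paths of proportional length in $\R^p$, and $F$ is a fibre bundle. A Euclidean space does not fibre over a closed simply connected manifold of positive dimension \cite{serre}. For periodic gates, local surjectivity implies such a uniform bound, and this is the argument of \cite{gottlieb}.

For general gates, this reasoning only shows that $\det(dF_\theta\,dF_\theta^{\,T})$ has infimum zero. A quasi-periodic function need not attain its infimum. For example,
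\[
g(t)=2-\cos t+\cos(\sqrt2\,t)
\]
is positive and has infimum zero. The product $g(\theta_1)g(\theta_2)$ even tends to zero along a staircase path going to infinity. We thus need a way to keep deformations in a bounded region without any uniform bound on the Jacobian.

\subsection{Tame geometry theorems}

The word \emph{definable} refers to the o-minimal structure $\R_{\mathrm{an}}$, whose sets are the globally subanalytic sets. A function is definable if its graph is, and a definable family consists of the fibres of one definable set. We use the following facts \cite{vdd,vddm}.
\begin{enumerate}[(T1)]
\item Semialgebraic sets are definable, and so is the restriction to a compact box of a function analytic near that box. Any set described by a first-order formula in terms of definable sets is definable.
\item A definable subset of $\R$ is a finite union of points and intervals. In a definable family of finite sets, the cardinalities are bounded.
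\item A definable set of dimension $e$ is a finite union of cells. Each cell is locally closed and definably homeomorphic to $(0,1)^{e'}$ for some $e'\le e$. Definable maps do not increase dimension, the dimension of a finite union is the largest dimension of its parts, and the boundary of a definable subset of $\R^e$ has dimension less than $e$.
\end{enumerate}
We also need the definability of Hausdorff limits.

\begin{theorem}[\cite{limits}, see also \cite{lion}]
\label{hausdorff}
Let $\Gamma_1,\Gamma_2,\dots$ be nonempty compact members of one definable family, each of dimension at most $e$. If they converge to a compact set $\Gamma$ in the Hausdorff metric, then $\Gamma$ is definable and $\dim\Gamma\le e$.
\end{theorem}

From topology we use Sard's theorem, parametric transversality and tubular neighborhoods \cite{hirsch}, as well as the Thom isomorphism and the Leray spectral sequence \cite{bredon}. Homology and cohomology have coefficients in $\Z/2$ unless others are displayed.

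\section{The Descent Analysis of Quasi-Periodic Functions}
\label{descent}

We first prove a statement about discrete walks, and then turn it into a deformation lemma.

\subsection{Rule out infinite descending walks}

\begin{lemma}
\label{walk}
Let $E\subset\R^q$ be bounded and definable, let $u:E\to\R$ be definable, and let $S\subset\R^q$ be finite. There is no infinite sequence $w_0,w_1,\dots$ in $E$ such that
\[
w_{k+1}-w_k\in S\quad\text{and}\quad u(w_{k+1})<u(w_k)\qquad\text{for all }k.
\]
\end{lemma}

\begin{proof}
Suppose that $w=(w_k)$ is such a sequence. It is a point of the compact space $\overline E^{\,\mathbb N}$, on which the shift $\sigma$ acts continuously. The closure of its orbit contains a minimal nonempty closed invariant set $\mathcal M$. Fix $z=(z_k)\in\mathcal M$ and put $Z=\{z_k:k\ge0\}$. The steps of $z$ lie in $S$, and $z$ has two further properties.
\begin{enumerate}[(a)]
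\item For every $J$ there is a vector $v_J$ such that $z_0+v_J,\dots,z_J+v_J$ lie in $E$ and
\[
u(z_0+v_J)>u(z_1+v_J)>\dots>u(z_J+v_J).
\]
To see this, approximate $(z_0,\dots,z_J)$ by a block of consecutive terms of $w$. As $S$ is finite, a sufficiently close block has exactly the same steps, so it is a translate of $(z_0,\dots,z_J)$. In particular, the points $z_k$ are distinct.
\item If an open set $O$ meets $Z$, there is an integer $h$ such that any $h+1$ consecutive terms of $z$ include a point of $O$. Indeed, $\{x\in\mathcal M:x_0\in O\}$ is nonempty and open in $\mathcal M$. By minimality its preimages under the powers of $\sigma$ cover $\mathcal M$, and by compactness finitely many suffice. Since the steps lie in $S$, it follows that finitely many translates of $Z\cap O$ cover $Z$.
\end{enumerate}

Let $e$ be the least dimension of a definable set containing $Z$. We will find an open set $O$ meeting $Z$ such that $Z\cap O$ lies in a definable set of dimension less than $e$. By (b), this is a contradiction.

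Decompose a definable set of dimension $e$ containing $Z$ into cells. Their traces on $Z$ cannot all be nowhere dense in $Z$. Hence there are a cell $Y$, a point $z_k\in Y$ and an open set $O\ni z_k$ with $Z\cap O\subset\overline Y$. As $Y$ is locally closed, we can shrink $O$ so that $Z\cap O\subset Y$. Put $e'=\dim Y\le e$, and let $\beta$ be a definable homeomorphism from $[0,1]^{e'}$ onto a neighborhood of $z_k$ in $Y$. Shrink $O$ once more so that $Z\cap O$ lies in the image of $\beta$, and write $y_j=\beta^{-1}(z_j)$ whenever $z_j\in O$. The set $Z\cap O$ is infinite by (a) and (b), so $e'\ge1$.

For $v\in\R^q$ and $c\in\R$, let $\Gamma_{v,c}$ be the boundary, relative to $[0,1]^{e'}$, of
\[
E_{v,c}=\{y\in[0,1]^{e'}:\ \beta(y)+v\in E,\ \ u(\beta(y)+v)\ge c\}.
\]
These boundaries form a definable family of compact sets of dimension at most $e'-1$.

Fix $m\ge\max(k,1)$. By (b), applied to small neighborhoods of the points $z_j$, there is $J>m$ with the following property: each $y_j$ with $j\le m$ is within distance $1/m$ of some $y_{j'}$ with $m<j'\le J$. Take $v=v_J$ and $c=u(z_m+v_J)$, and write $\Gamma_m=\Gamma_{v,c}$. By (a), we have $y_j\in E_{v,c}$ and $y_{j'}\notin E_{v,c}$, so the segment between them meets $\Gamma_m$. Thus $\Gamma_m$ is nonempty and
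\begin{equation}
\operatorname{dist}(y_j,\Gamma_m)\le 1/m\qquad\text{whenever } j\le m\text{ and }z_j\in O.
\label{near}
\end{equation}
A subsequence of $(\Gamma_m)$ converges in the Hausdorff metric to a compact set $\Gamma$. By Theorem~\ref{hausdorff}, $\Gamma$ is definable of dimension at most $e'-1$. By \eqref{near}, it contains every $y_j$. Therefore $Z\cap O\subset\beta(\Gamma)$ and $\dim\beta(\Gamma)<e$, as required.
\end{proof}

\subsection{Deform the sublevel sets}

The next lemma takes the place of the Palais--Smale condition. Its proof uses vector fields tangent to the faces of a cubical grid, a standard device of stratified Morse theory \cite{goresky}. Lemma~\ref{walk} supplies the bound on the number of cubes visited.

\begin{lemma}
\label{deform}
Let $f(\theta)=\varphi(A\theta)$, where $A:\R^p\to\R^n$ is linear and $\varphi:\R^n\to\R$ is continuous, $\Z^n$-periodic and definable on $[0,1]^n$. Let $a<b$. Assume that $\varphi$ is smooth on $\{a<\varphi<b\}$ and that $f$ has no critical point in $\{a<f<b\}$.

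Then every compact set $C\subset\{f<b\}$ is contained in a compact set $C'$ with the following property. For every $t>a$, the inclusion $C\to C'$ is homotopic within $C'$ to a map into $\{f<t\}$, by a homotopy along which $f$ does not increase.
\end{lemma}

\begin{proof}
\emph{Exceptional levels.} For $m\in\Z^p$, let $Q_m=m+[0,1]^p$. Call $m$ and $m'$ neighbors if $\|m-m'\|_\infty\le1$. Call $c\in(a,b)$ \emph{exceptional for $m$} if it is a critical value of the restriction of $f$ to some relatively open face of $Q_m$. A vertex counts as a face, and is a critical point of the restriction to itself.

For $w\in[0,1)^n$, let $\mathcal E_w$ be the set of critical values in $(a,b)$ of $\theta\mapsto\varphi(w+A\theta)$ on the open faces of $[0,1]^p$. By periodicity, $\varphi$ is definable on every compact box, so $(\mathcal E_w)$ is a definable family. Each $\mathcal E_w$ has measure zero by Sard's theorem. By (T2), these sets are finite, with cardinalities bounded by some $r$. The exceptional values for $m$ are the elements of $\mathcal E_{w(m)}$, where $w(m)\in[0,1)^n$ represents $Am$ modulo $\Z^n$. If $m$ and $m'$ are neighbors, then $w(m')-w(m)$ belongs to the finite set
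\[
S_0=\big(A\{-1,0,1\}^p+\Z^n\big)\cap(-1,1)^n.
\]

\emph{The set $C'$.} Choose a finite set $I_0\subset\Z^p$ whose cubes cover $C$. A \emph{chain} is a sequence $(m_0,c_0),\dots,(m_k,c_k)$ such that $m_0\in I_0$, consecutive indices $m_j$ are neighbors, $c_j$ is exceptional for $m_j$, and $c_0>\dots>c_k$.

There is no infinite chain. To see this, let $u(w,i)$ be the $i$-th smallest element of $\mathcal E_w$, for integers $1\le i\le|\mathcal E_w|$. This is a definable function on a bounded subset of $\R^{n+1}$. An infinite chain would give a walk with steps in $S_0\times\{-r,\dots,r\}$ along which $u$ strictly decreases, contrary to Lemma~\ref{walk}. There are finitely many chains of length one, and each chain has finitely many one-step extensions. By K\H{o}nig's lemma, there are only finitely many chains in total.

For $t\in(a,b)$, let $I(t)$ consist of $I_0$ and all neighbors of those $m$ for which some chain ends in a pair $(m,c)$ with $c>t$. Put
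\[
\Omega(t)=\bigcup_{m\in I(t)}Q_m,\qquad C'=\bigcup_{a<t<b}\Omega(t).
\]
The sets $\Omega(t)$ grow as $t$ decreases, and $C'$ is a finite union of cubes. If $m\in I(c)$ and $c$ is exceptional for $m$, then $(m,c)$ either starts a chain or extends one. Hence
\begin{equation}
m\in I(c),\ \ c\text{ exceptional for }m
\quad\Longrightarrow\quad
\text{all neighbors of $m$ lie in $I(t)$ for all $t\in(a,c)$.}
\label{spill}
\end{equation}

\emph{Crossing one level.} Fix $c\in(a,b)$. Let $\Omega^+$ be the union of $\Omega(c)$ and the cubes of all the neighbors that appear in \eqref{spill}. Then $\Omega^+\subset\Omega(t)$ for all $t\in(a,c)$. Around each point $x$ of the compact set $\Omega(c)\cap\{f=c\}$, we choose a small open ball in $\{a<f<b\}$ and a smooth vector field $\xi_x$ on it with $df(\xi_x)=-1$. There are two cases.
\begin{enumerate}[1.]
\item The restriction of $f$ to the open face containing $x$ is regular at $x$. Choose a constant vector $v$ tangent to this face with $df_x(v)\ne0$, and put $\xi_x=-v/df(v)$. Take the ball so small that $df(v)$ does not vanish on it, and that the only grid hyperplanes $\{\theta_i=k\}$, $k\in\Z$, meeting it are those through $x$. Then $\xi_x$ is tangent to every grid hyperplane.
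\item The restriction is critical at $x$. Then $c$ is exceptional for any $m\in I(c)$ with $x\in Q_m$, so $x$ is an interior point of $\Omega^+$. Take a ball whose closure lies in the interior of $\Omega^+$, and put $\xi_x=-\nabla f/\|\nabla f\|^2$.
\end{enumerate}
Select finitely many of these balls that cover $\Omega(c)\cap\{f=c\}$, and combine their fields by a partition of unity. The resulting field $\xi$, defined on the union of the balls, satisfies $df(\xi)=-1$. It is tangent to all grid hyperplanes outside a compact set $R$ in the interior of $\Omega^+$, namely the union of the closures of the selected balls of the second kind.

Choose $\delta>0$ with $[c-\delta,c+\delta]\subset(a,b)$ so small that every trajectory of $\xi$ starting in $\Omega(c)\cap\{|f-c|\le\delta\}$ exists for time $2\delta$ and has length less than $\operatorname{dist}(R,\R^p\setminus\Omega^+)$. This is possible by compactness. If such a trajectory meets $R$, it stays in $\Omega^+$ by the length bound. If it avoids $R$, it cannot cross a grid hyperplane, by uniqueness of integral curves, so it stays in its initial cube.

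Now let each point $x\in\Omega(c)\cap\{f\le c+\delta\}$ flow for time $\max\{f(x)-c+\delta,0\}$. This gives a homotopy within $C'$, along which $f$ does not increase, that carries
\begin{equation}
\Omega(c)\cap\{f\le c+\delta\}\quad\text{into}\quad\Omega(c-\delta)\cap\{f\le c-\delta\}.
\label{step}
\end{equation}

\emph{Conclusion.} Let $\mathcal T$ be the set of $t\in(a,b)$ for which $C$ can be carried into $\Omega(t)\cap\{f\le t\}$ by a homotopy within $C'$ that does not increase $f$. It contains all $t$ close to $b$. Suppose that $c=\inf\mathcal T>a$, and take $\delta$ as above. There is $t\in\mathcal T\cap[c,c+\delta]$, and $\Omega(t)\subset\Omega(c)$. Following its homotopy by \eqref{step} shows that $c-\delta\in\mathcal T$, a contradiction. Hence $\inf\mathcal T=a$.
\end{proof}

\section{The Jacobian Analysis of the Circuit Model}
\label{jacobian}

We now bound $\min_\theta\rank dF_\theta$ from both sides. By a \emph{coordinate ball} we mean an open Euclidean ball whose closure lies in the range of an analytic chart, regarded as a subset of $N$.

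\subsection{Compare preimages of balls}

\begin{lemma}
\label{balls}
Let $F:\R^p\to N$ be an analytic quasi-periodic submersion, and let $B'$ and $B$ be coordinate balls in the same chart with $\overline{B'}\subset B$. Then $H_*(F^{-1}(B),F^{-1}(B'))=0$.
\end{lemma}

\begin{proof}
Let $B'$ and $B$ have centers $y_0,y_1$ and radii $r_0,r_1$, respectively, so that $r_1-r_0>\|y_1-y_0\|$. Let $B_t$ be the ball with center $y_t=(1-t)y_0+ty_1$ and radius $r_t=(1-t)r_0+tr_1$. Here $-\varepsilon\le t\le1$, with $\varepsilon>0$ chosen so that $r_{-\varepsilon}>0$.

The function $\|y-y_t\|-r_t$ is strictly decreasing in $t$. On its zero set it is smooth, with negative derivative in $t$ and nonzero gradient in $y$. Hence the rule $\rho(y)=t$ for $y\in\partial B_t$ defines a semialgebraic function on $B\setminus\overline{B_{-\varepsilon}}$, which is smooth and has no critical point. Extend $\rho$ continuously to $N$ by the value $-\varepsilon$ on $\overline{B_{-\varepsilon}}$ and the value $1$ outside $B$. Then $B'=\{\rho<0\}$ and $B=\{\rho<1\}$.

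The function $\varphi=\rho\circ\Phi$ is definable on $[0,1]^n$. Indeed, the compact set $\Phi^{-1}(\overline B)\cap[0,1]^n$ is covered by finitely many compact boxes that $\Phi$ maps into the chart. On each box, $\varphi$ is a semialgebraic function of analytic functions, and on the rest of $[0,1]^n$ it equals $1$. Since $F$ is a submersion, $f=\rho\circ F$ has no critical point in $\{-\varepsilon<f<1\}$.

Apply Lemma~\ref{deform}, with $a=-\varepsilon$, $b=1$ and $t=0$, to the support of a relative cycle of $(\{f<1\},\{f<0\})$. As $f$ does not increase, the cycle stays in $\{f<1\}$ and its boundary stays in $\{f<0\}$. At the end the whole cycle lies in $\{f<0\}$, so its class is zero.
\end{proof}

\subsection{Force a rank drop}

The next proof applies the classical top-degree argument for fibrations \cite{serre}, with Lemma~\ref{balls} in place of the fibration property.

\begin{lemma}
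\label{acyclic}
Let $N$ be a connected real-analytic manifold with universal cover $\widetilde N$. If there is an analytic quasi-periodic submersion $F:\R^p\to N$, then $H_s(\widetilde N)=0$ for all $s>0$.
\end{lemma}

\begin{proof}
Lift $F$ to $\widetilde F:\R^p\to\widetilde N$. Let $\mathcal H^q$ be the sheaf on $\widetilde N$ associated with the presheaf $O\mapsto H^q(\widetilde F^{-1}(O))$.

The pair in Lemma~\ref{balls} is the disjoint union of the corresponding pairs for the sheets $\widetilde B$ above $B$. So each of these pairs has zero homology, and hence zero cohomology. Letting $B'$ shrink to an arbitrary point of $B$, we find that $H^q(\widetilde F^{-1}(\widetilde B))$ maps isomorphically onto the stalk of $\mathcal H^q$ at every point of $\widetilde B$. Thus $\mathcal H^q$ is locally constant. As $\widetilde N$ is simply connected, it is the constant sheaf of a vector space $W^q$ over $\Z/2$. We have $W^0\neq0$, because some ball has a nonempty preimage. We have $W^q=0$ for $q>p$, because the preimages are open subsets of $\R^p$.

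The Leray spectral sequence of $\widetilde F$ reads
\[
E_2^{s,q}=H^s(\widetilde N;W^q)=\operatorname{Hom}\big(H_s(\widetilde N),W^q\big)
\ \Longrightarrow\ H^{s+q}(\R^p).
\]
Let $s_0$ and $q_0$ be the largest degrees with $H_{s_0}(\widetilde N)\ne0$ and $W^{q_0}\neq0$. Then $E_2^{s_0,q_0}\ne0$. Every differential leaving this position ends in a column $s>s_0$, and every differential entering it starts in a row $q>q_0$. All of them vanish, so $H^{s_0+q_0}(\R^p)\neq0$. This forces $s_0=0$.
\end{proof}

\begin{lemma}
\label{singular}
Suppose that $N=G/K$ is not a torus, where a point counts as a torus. For every analytic quasi-periodic map $F:\R^p\to N$, there is $R_0<\infty$ such that every closed ball of radius $R_0$ in $\R^p$ contains a singular point.
\end{lemma}

\begin{proof}
The commutator subgroup $G'$ is compact, connected and semisimple, so it has a finite fundamental group. Consider the fibre bundle $G/K\to G/(G'K)$. Its base is a torus, say of dimension $j$. Its fibre $N_0=G'/(G'\cap K)$ is a closed connected manifold, and $\pi_1(N_0)$ is finite because $\pi_1(G')$ and $\pi_0(G'\cap K)$ are. Since $N$ is not a torus, $\dim N_0>0$. Pulling the bundle back to $\R^j$ shows that $\widetilde N\cong\R^j\times\widetilde{N_0}$. The manifold $\widetilde{N_0}$ is closed, so $\widetilde N$ has nonzero homology in degree $\dim N_0$. By Lemma~\ref{acyclic}, every analytic quasi-periodic map to $N$ has a singular point.

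It remains to find $R_0$. Write $F$ as in \eqref{qp}, let $T$ be the closure of $A\R^p$ in $\R^n/\Z^n$, and consider the closed set
\[
\Sigma=\{x\in T:\rank(d\Phi_x\circ A)<D\}.
\]
For each $x\in T$, the map $\theta\mapsto\Phi(x+A\theta)$ is analytic quasi-periodic, so it has a singular point. Hence the compact sets $\Sigma_k=\Sigma-A\{\theta:\|\theta\|\le k\}$, $k\in\mathbb N$, cover $T$. By Baire's theorem, one of them has an interior point in $T$. The translates of its interior by the dense subgroup $A\R^p$ cover $T$, and finitely many suffice. Therefore $T=\Sigma_{R_0}$ for some $R_0$. In particular $A\theta_0\in\Sigma_{R_0}$ for every $\theta_0$, which gives a singular point within distance $R_0$ of $\theta_0$.
\end{proof}

\subsection{Limit the rank drop}

Additional gates cannot remove the rank drop, but they do reduce it to a single dimension.

\begin{lemma}
\label{generic}
Let $D\ge2$ and $p\ge2D-3$, and fix $V_0,\dots,V_p$. For almost every $(X_1,\dots,X_p)\in\mathfrak g^p$, the circuit \eqref{circuit} satisfies $\rank dF_\theta\ge D-1$ for all $\theta\in\R^p$.
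\end{lemma}

\begin{proof}
Put $U_1=V_0$ and $U_{j+1}=V_je^{\theta_jX_j}U_j$. Then
\[
Y_j:=U(\theta)^{-1}\frac{\partial U}{\partial\theta_j}(\theta)=U_j^{-1}X_jU_j,
\]
and $\rank dF_\theta$ is the rank of the $D\times p$ matrix whose columns are the classes of $Y_j$ in $\mathfrak g/\mathfrak k$. Since $U_j$ depends only on $\theta$ and $X_1,\dots,X_{j-1}$, the $X_j$ can be recovered one after another from $\theta$ and the $Y_j$. Thus $(\theta,X)\mapsto(\theta,Y)$ is a diffeomorphism of $\R^p\times\mathfrak g^p$.

The $D\times p$ matrices of rank $D-k$ form a submanifold of codimension $k(p-D+k)$. For $k\ge2$, this is at least $2(p-D+2)\ge p+1$. So the pairs $(\theta,X)$ with $\rank dF_\theta\le D-2$ form a finite union of manifolds of dimension less than $\dim\mathfrak g^p$. Its projection to $\mathfrak g^p$ has measure zero.
\end{proof}

\section{Stationary Point Analysis of the Loss}
\label{loss}

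A singular point need not be stationary for a given loss. In this section we show that spurious stationary points nevertheless occur for almost every observable with two outcomes. Let $P$ be an orthogonal projector on $\mathbb C^d$ of rank $r$, with $1\le r\le d-1$, and let $\psi:\R^p\to\CP^{d-1}$ be smooth. Put
\begin{equation}
\Lc_P(\theta)=\langle\psi(\theta)|P|\psi(\theta)\rangle,\qquad
Z_0=\Lc_P^{-1}(0),\qquad Z_1=\Lc_P^{-1}(1).
\label{lossP}
\end{equation}
For $r=1$, this is the fidelity with a target state. The only stationary values of $\langle\psi|P|\psi\rangle$ on $\CP^{d-1}$ are $0$ and $1$, so any stationary point of $\Lc_P$ with a value in $(0,1)$ is spurious.

We call $P$ \emph{regular} if $\psi$ is transverse to the projective subspaces of $\ker P$ and $\operatorname{im}P$. In that case, $Z_0$ and $Z_1$ are properly embedded submanifolds, possibly empty, of codimensions $2r$ and $2(d-r)$. Almost every projector of rank $r$, with respect to the unitarily invariant measure, is regular. This follows from parametric transversality, since $(V,\theta)\mapsto V^{-1}\psi(\theta)$ is a submersion on $U(d)\times\R^p$.

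We use a degree count of the kind familiar from double disc bundles \cite{grove}.

\begin{lemma}
\label{twosided}
If $P$ is regular, the maps $H_*(Z_0)\to H_*(\R^p\setminus Z_1)$ and $H_*(Z_1)\to H_*(\R^p\setminus Z_0)$ induced by inclusion are not both onto.
\end{lemma}

\begin{proof}
Suppose that they are. Both complements are nonempty, so $Z_0$ and $Z_1$ are nonempty. Let $q_i$ be the largest degree in which $Z_i$ has nonzero homology, and let $k_i\ge2$ be its codimension. The exact sequence of the pair and the Thom isomorphism give
\[
H_{q_1+k_1-1}(\R^p\setminus Z_1)\cong H_{q_1+k_1}(\R^p,\R^p\setminus Z_1)\cong H_{q_1}(Z_1)\neq0.
\]
Surjectivity yields $q_0\ge q_1+k_1-1>q_1$. By symmetry $q_1>q_0$, a contradiction.
\end{proof}

\begin{lemma}
\label{spurious}
If $\psi$ is analytic quasi-periodic and $P$ is regular, then $\Lc_P$ has a stationary point with a value in $(0,1)$.
\end{lemma}

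\begin{proof}
Suppose not. Let $C$ be the support of a cycle in $\R^p\setminus Z_1=\{\Lc_P<1\}$, and apply Lemma~\ref{deform} with $f=\Lc_P$, $a=0$ and $b=1$. Let $\mathcal N$ be an open tubular neighborhood of $Z_0$ in $\R^p\setminus Z_1$, taken empty if $Z_0$ is empty. Since $C'$ is compact and does not depend on $t$, we have $C'\cap\{\Lc_P<t\}\subset\mathcal N$ for small $t>0$. The cycle can thus be moved into $\mathcal N$, and then into $Z_0$, without meeting $Z_1$. So the first map in Lemma~\ref{twosided} is onto. The same argument with $f=1-\Lc_P$ shows that the second is onto, a contradiction.
\end{proof}

The same count also constrains parameterizations that are not quasi-periodic, such as the locally surjective ones of \cite{wiedmann}.

\begin{lemma}
\label{escape}
Let $\psi:\R^p\to\CP^{d-1}$ be any smooth submersion. For every $P$ as above, the gradient flow of $\Lc_P$ or that of $1-\Lc_P$ has an unbounded forward trajectory.
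\end{lemma}

\begin{proof}
Every $P$ is regular, and the stationary points of $\Lc_P$ are exactly those in $Z_0\cup Z_1$. Suppose that all forward trajectories of both flows are bounded, and let $\mathcal N$ be as in the previous proof. The Hessian of $\Lc_P$ is positive definite in the directions normal to $Z_0$. So each point of $Z_0$ has a neighborhood in $\mathcal N$ on which $\|\nabla\Lc_P\|^2\ge\mu\Lc_P$ for some $\mu>0$. While a descending trajectory from $\theta$ remains there, its length is at most $2\sqrt{\Lc_P(\theta)/\mu}$. Hence there is an open set $\mathcal V\supset Z_0$ such that descending trajectories starting in $\mathcal V$ never leave $\mathcal N$.

A bounded descending trajectory in $\R^p\setminus Z_1$ has a stationary limit point with value less than $1$, so it enters $\mathcal V$. By continuity and compactness, the flow carries any compact subset of $\R^p\setminus Z_1$ into $\mathcal N$ in finite time. Thus the first map in Lemma~\ref{twosided} is onto. By symmetry so is the second, a contradiction.
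\end{proof}

\section{Main Result and Future Work}
\label{main}

The preceding lemmas combine into the following statement.

\begin{theorem}
\label{mainthm}
Let $G$ be a compact connected Lie group and $K$ a closed subgroup, and suppose that the $D$-dimensional space $N=G/K$ is not a torus. Consider the circuit \eqref{circuit} with any number $p$ of parameters and any fixed gates $V_0,\dots,V_p\in G$.
\begin{enumerate}[i.]
\item For every choice of generators, $F$ is not locally surjective. Moreover, there is $R_0<\infty$, depending on the circuit, such that every closed ball of radius $R_0$ in $\R^p$ contains a singular point.
\item If $p\ge2D-3$, then for almost every choice of generators,
\[
\min_{\theta\in\R^p}\rank dF_\theta=D-1.
\]
\item Let $N=\CP^{d-1}$ and $1\le r\le d-1$. For every choice of generators and almost every projector $P$ of rank $r$, there is $\theta\in\R^p$ such that
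\[
\nabla\Lc_P(\theta)=0\qquad\text{and}\qquad0<\Lc_P(\theta)<1.
\]
\end{enumerate}
Parts i and iii remain true when the angles are affine functions of the trainable parameters.
\end{theorem}

\begin{proof}
The map $F$ is analytic quasi-periodic by Section~\ref{setup}, also under an affine substitution of the angles. Part i is Lemma~\ref{singular}. Since $N$ is neither a point nor a circle, $D\ge2$, and part ii follows from part i and Lemma~\ref{generic}. Part iii follows from Lemma~\ref{spurious}, because almost every $P$ is regular.
\end{proof}

With $N=SU(d)$ and $V_j=I$, part i answers the question of \cite{wiedmann}: for every $d\ge2$, no product of exponentials is locally surjective, whatever its length and its generators. With $N=\CP^{d-1}$, it shows that the quantum Fisher information matrix of every circuit has rank less than $2d-2$ somewhere. With $N=G$, it shows that restricting the circuit to a nonabelian compact connected subgroup does not help.

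The exclusion of tori is necessary. If $N$ is a torus, its universal cover is contractible, so the fibre $N_0$ in the proof of Lemma~\ref{singular} is a point. Then $N$ is the abelian group $G/(G'K)$, and any generators that span $\mathfrak g/\mathfrak k$ give a locally surjective circuit.

Theorem~\ref{mainthm} does not say that training fails, since the stationary points in part iii may be saddles. It says that convergence guarantees which assume local surjectivity on all of $\R^p$ apply to no circuit of the form \eqref{circuit}, outside the torus case. Lemma~\ref{escape} shows that parameterizations which do satisfy this assumption always admit some unbounded gradient trajectories. Questions that remain open include
\begin{enumerate}[i.]
\item To bound $R_0$ in terms of the arithmetic of the spectra of the generators, since our proof gives no estimate,
\item To extend part iii to Hamiltonians with more than two distinct eigenvalues,
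\item To decide when the unbounded trajectories of Lemma~\ref{escape} have positive measure,
\item To treat piecewise constant controls with a drift term, whose end-point maps are in general not quasi-periodic.
\end{enumerate}

\end{document}
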